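# Differentially Private Learning Bounds Membership Inference on Dependent Data: The Exact Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential Privacy (DP) is a standard defense against Membership Inference Attacks (MIAs). Humphries et al. proved that $(\varepsilon,\delta)$-DP limits the membership advantage to $(e^\varepsilon-1+2\delta)/(e^\varepsilon+1)$ on independent and identically distributed data, and showed that dependent data can break this guarantee. We determine how the guarantee degrades as dependence grows.

We first prove a bound that holds for every joint distribution of the training set and is strictly tighter than theirs on independent data. We then find the worst-case advantage, up to an additive $o(1)$, for every fixed $\varepsilon>0$, every negligible $\delta$, and every amount of dependence. Dependence is measured either by the number of records that must be replaced to make the data independent or by total correlation. Under both measures, the worst-case advantage on $n$ records stays at $\tanh(\varepsilon/4)$ until the dependence is of order $\min\{n,\ln(1/\delta)\}$.

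## 1 Introduction

A machine learning model can reveal whose data it was trained on. An MIA tests for this leakage: it receives a model and a record, and guesses whether the record belongs to the training set. Training with DP limits the influence of each record, and so should limit the success of such attacks.

Yeom et al. [20] made this precise by bounding the *membership advantage* of every attack against a private model. Erlingsson et al. [5] sharpened their bound, and Humphries et al. [8] sharpened it again. All three assume independent and identically distributed (IID) records. Humphries et al. also exhibited dependent data on which the bounds fail. For general distributions, they fall back on group privacy, which multiplies $\varepsilon$ by the training set size $n$ [8, 9].

Some results lie between these extremes. Ghosh and Kleinberg [6] and Kontorovich et al. [10] give guarantees when each record remains hard to predict from all the others. A single checksum shared by the records violates this condition. On the negative side, De [2] and Rogers et al. [13] show that approximate DP can leak a great deal on specially coded inputs. These works do not determine the largest advantage that a given amount of dependence allows.

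We determine it for two standard measures, the replacement distance $R$ and the total correlation $C$. Our contributions are as follows.

- **A bound without the IID assumption** (Theorem 3.1), valid for all $n,\varepsilon,\delta$. For $\delta=0$ it gives
$$\mathtt{Adv}\le\tanh(\varepsilon/4)+R/n+\sqrt{\varepsilon R/(2n)},$$
whereas [8] gives $\tanh(\varepsilon/2)$ and covers only IID data.
- **The asymptotically exact worst-case advantage**, as a function of $R$ and as a function of $C$ (Theorem 4.1). For example, if $\ln n\ll\ln(1/\delta)\ll n$, the worst case rises linearly in $R$ from $\tanh(\varepsilon/4)$ and reaches $1$ at $R=\ln(1/\delta)/\varepsilon$.
- **A matching construction** (Section 5). One family of exchangeable distributions and private algorithms attains both curves.

## 2 Preliminaries

Table 1 collects our notation. Logarithms are natural, spaces are standard Borel, and $x_+=\max\{x,0\}$.

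**Table 1: Notation**

| Notation | Description |
|---|---|
| $S=(z_1,\dots,z_n)$ | Training set in $\mathcal Z^n$ |
| $d(S,S')$ | Number of positions where $S$ and $S'$ differ |
| $\mathcal D$, $\mathcal D^{(i)}$ | Joint distribution of $S$, and its $i$th marginal |
| $\Pi$ | Product of the marginals of $\mathcal D$ |
| $A$, $a$ | Training algorithm, trained model |
| $\mathrm{kl}(q\Vert p)$ | KL divergence between Bernoulli distributions |
| $\alpha$ | $\tanh(\varepsilon/4)$ |
| $L,\ t,\ s$ | $\ln(1/\delta),\ L/\varepsilon,\ \min\{n,t\}$, with $L=t=\infty$ if $\delta=0$ |

### 2.1 Membership Inference Attacks

We use the non-IID experiment of [8]. For IID data it is the experiment of Yeom et al.

> **Algorithm 1:** $\mathtt{Exp}(\mathtt{Att},A,n,\mathcal D)$ [8]
> 1. Draw $S\sim\mathcal D$ and compute $a=A(S)$.
> 2. Draw a uniform bit $b$ and a uniform index $i\in[n]$.
> 3. If $b=0$, set $z=z_i$. Otherwise draw a fresh $z\sim\mathcal D^{(i)}$.
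> 4. The attack wins if $\mathtt{Att}(z,a,n,A,\mathcal D)=b$.

The advantage is $\mathtt{Adv}=\Pr(\mathtt{Att}=0\mid b=0)-\Pr(\mathtt{Att}=0\mid b=1)$.

We append the attack's coins to $a$, which does not affect privacy. The attack is then described by the set $T_a\subseteq\mathcal Z$ of records that it declares members. Put
$$\xi_i=\mathbf 1[z_i\in T_a],\quad N_a(S)=\sum_i\xi_i,\quad p_i=\mathcal D^{(i)}(T_a),\quad \bar p=\frac1n\sum_ip_i .$$
Here $p_i$ and $\bar p$ are functions of $a$ alone, and
$$\mathtt{Adv}=\mathbb E\,[N_a(S)/n-\bar p\,].\tag{1}$$

### 2.2 Differential Privacy

**Definition 2.1.** An algorithm $A$ is $(\varepsilon,\delta)$-DP if $\Pr(A(S)\in E)\le e^\varepsilon\Pr(A(S')\in E)+\delta$ for every event $E$ and all $S,S'$ with $d(S,S')\le1$.

This replacement adjacency is the one used in [8, 9]. Integrating over level sets and iterating gives group privacy: if $0\le f\le F$ and $d(S,S')=j$, then
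$$\mathbb Ef(A(S))\le e^{\varepsilon j}\big(\mathbb Ef(A(S'))+j\delta F\big).\tag{2}$$

We also use a standard resampling step [1, 8]. Let $S\sim\Pi$, and obtain $S'$ by redrawing entry $i$. Let $\xi_i'$ indicate that the new entry lies in $T_a$. If $0\le f(a,S,S')\le F(S)$, then
$$\mathbb Ef(A(S),S,S')\le e^\varepsilon\,\mathbb Ef(A(S'),S,S')+\delta\,\mathbb EF(S).\tag{3}$$
On the left, the new entry is independent of $(S,a)$. On the right, the old entry is independent of $(S',a)$, and $S'\sim\Pi$.

For $\lambda\ge0$, let
$$\sigma_\lambda(p)=\frac{pe^\lambda}{1-p+pe^\lambda},\qquad\sigma=\sigma_\varepsilon .$$
This function is nondecreasing in $\lambda$, and increasing and concave in $p$. Differentiation gives $\max_p(\sigma_\lambda(p)-p)=\tanh(\lambda/4)$.

### 2.3 Measures of Data Dependence

**Definition 2.2.** The *replacement distance* and the *total correlation* of $\mathcal D$ are
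$$R=\inf\mathbb E\,d(S,S'),\qquad C=\mathrm{KL}(\mathcal D\Vert\Pi),$$
where the infimum is over couplings of $S\sim\mathcal D$ and $S'\sim\Pi$.

Thus $R/n$ is Ornstein's $\bar d$-distance from $\mathcal D$ to $\Pi$. If some $n-r$ of the records are mutually independent, then $R\le r$. If an arbitrary procedure inspects an independent sample and changes $r$ records on average, then $R\le2r$; the factor 2 accounts for the change in the marginals. Marton's inequality [11] states that $R\le\sqrt{nC/2}$.

We handle $C$ through the Donsker–Varadhan inequality: for bounded $g$,
$$\mathbb E_Pg\le\mathrm{KL}(P\Vert Q)+\ln\mathbb E_Qe^g.\tag{4}$$

### 2.4 Existing Guarantees against Membership Inference

We quote two results for comparison. Our proofs use neither.

**Theorem 2.1** (Humphries et al.'s bound [8]). *If $A$ is $(\varepsilon,\delta)$-DP and the records are IID, then*
$$\mathtt{Adv}\le\frac{e^\varepsilon-1+2\delta}{e^\varepsilon+1}=\delta+(1-\delta)\tanh(\varepsilon/2).$$

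The second is a generalization bound, which applies to membership inference through (1). Define the *Gibbs dependence*
$$\Gamma=\sup_S\frac1n\sum_i\mathrm{TV}\big(\mathcal D^{(i)},\,\mathcal D(z_i\in\cdot\mid(z_j)_{j\ne i})\big).$$

**Theorem 2.2** (Kontorovich et al.'s bound [10]). *If $A$ is $(\varepsilon,\delta)$-DP, then $\mathtt{Adv}\le e^\varepsilon-1+\delta+\Gamma$.*

## 3 Tighter Bounds without the IID Assumption

We first bound an exponential moment of the attack's score on independent data, and then transfer this bound to $\mathcal D$. For $\theta>0$, define
$$\psi(\theta)=\max_{p\in[0,1]}\Big\{\ln\big(1+\sigma(p)(e^\theta-1)\big)-\theta p\Big\}.$$
We have $0\le\psi(\theta)\le\theta$. Hoeffding's lemma gives
$$\psi(\theta)\le\alpha\theta+\theta^2/8.\tag{5}$$

**Lemma 3.1.** *Let $A$ be $(\varepsilon,\delta)$-DP, $S\sim\Pi$, and $a=A(S)$. Then*
$$\mathbb E\,e^{\theta(N_a(S)-n\bar p)}\le\Phi(\theta):=(1-\delta)e^{n\psi(\theta)}+\delta e^{n\theta}.$$

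*Proof.* Write $\psi=\psi(\theta)$. Let $\kappa(p)=(e^{\theta(1-p)}-e^\psi)_+/(1-p)$ for $p<1$, and $\kappa(1)=0$. Convexity and $\psi\ge0$ give $e^{\theta(1-p)}\le(1-p)e^\theta+pe^\psi$. Hence $0\le\kappa\le e^\theta-e^\psi$.

We claim that, for $\xi\in\{0,1\}$,
$$e^{\theta(\xi-p)}\le e^\psi+\kappa(p)\big[\xi(1-p)-e^\varepsilon(1-\xi)p\big].\tag{6}$$
This is immediate if $\kappa(p)=0$. Otherwise $p<1$, and (6) is an equality at $\xi=1$. For $\xi\sim\mathrm{Bernoulli}(\sigma(p))$, the bracket has mean zero and the left side has mean at most $e^\psi$. So (6) holds at $\xi=0$ as well.

Let $G_i=\exp\big(\theta\sum_{j\le i}(\xi_j-p_j)\big)\le e^{i\theta}$. Given $a$, the value $G_{i-1}$ does not involve entry $i$. Applying (3) to $f=G_{i-1}\kappa(p_i)\xi_i(1-\xi_i')$ therefore gives
$$\mathbb E\Big[G_{i-1}\kappa(p_i)\big(\xi_i(1-p_i)-e^\varepsilon(1-\xi_i)p_i\big)\Big]\le\delta(e^\theta-e^\psi)e^{(i-1)\theta}.$$
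Together with (6), this yields
$$\mathbb EG_i\le e^\psi\,\mathbb EG_{i-1}+\delta(e^\theta-e^\psi)e^{(i-1)\theta}.$$
Induction from $G_0=1$ gives $\mathbb EG_i\le(1-\delta)e^{i\psi}+\delta e^{i\theta}$. □

**Theorem 3.1** (General Bound). *Let $A$ be $(\varepsilon,\delta)$-DP. For every $n$, every joint distribution $\mathcal D$, every attack, and every $\theta>0$,*
$$\mathtt{Adv}\le\frac Rn+\frac{\varepsilon R+\ln\big(\Phi(\theta)+R\delta e^{n\theta}\big)}{n\theta}
\qquad\text{and}\qquad
\mathtt{Adv}\le\frac{C+\ln\Phi(\theta)}{n\theta}.\tag{7}$$
*In particular:*

*(a) If $R=0$, then $\mathtt{Adv}\le\delta+(1-\delta)\alpha$.*

*(b) If $\delta=0$, then $\mathtt{Adv}\le\alpha+\min\big\{R/n+\sqrt{\varepsilon R/(2n)},\ \sqrt{C/(2n)}\big\}$.*

*(c) If $L'=L-\ln(1+R)>0$, then*
$$\mathtt{Adv}\le\alpha+\frac Rn+\sqrt{\frac{\varepsilon R+1}{2n}}+\frac{\varepsilon R+1}{L'}.$$

*Proof.* Couple $S\sim\mathcal D$ with $S'\sim\Pi$, let $d=d(S,S')$, and train $a=A(S)$. Then $N_a(S)\le N_a(S')+d$.

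Condition on $(S,S')$ and put $f(a)=e^{\theta(N_a(S')-n\bar p)}\le e^{n\theta}$. By Jensen's inequality and (2),
$$\theta\,\mathbb E\big[N_a(S')-n\bar p\mid S,S'\big]\le\varepsilon d+\ln\big(\mathbb E[f(A(S'))\mid S']+d\delta e^{n\theta}\big).$$
Average over $(S,S')$, and apply Jensen's inequality and Lemma 3.1. Letting $\mathbb Ed\to R$ proves the first bound.

For the second, the laws of $(S,A(S))$ under $\mathcal D$ and under $\Pi$ have KL divergence $C$. Apply (4) and Lemma 3.1.

The special cases use (5). For (a), let $\theta\to0$. For (b), optimize over $\theta$. For (c), take $n\theta=\min\{L',\sqrt{8n(\varepsilon R+1)}\}$. Then $(1+R)\delta e^{n\theta}\le1$, so the first logarithm in (7) is at most $n\psi(\theta)+\ln2$. □

Part (a) is strictly tighter than Theorem 2.1 whenever $\varepsilon>0$ and $\delta<1$. The gain survives substantial dependence. For $\varepsilon=1$ and $\delta=0$, Theorem 2.1 gives about $0.462$ on IID data. Part (b) gives less than $0.454$ for every distribution with $R\le0.05n$.

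## 4 The Optimal Bound under Data Dependencies

For $\Delta\in\{R,C\}$, let $\mathtt{Adv}^*_\Delta(r)$ be the supremum of the advantage over all record spaces, all distributions with $\Delta\le r$, all $(\varepsilon,\delta)$-DP algorithms, and all attacks.

In Sections 4 and 5, $\varepsilon>0$ is fixed, $n\to\infty$, and $\delta=\delta_n$ is *negligible*, meaning that $L/\ln n\to\infty$. This includes $\delta=0$ and implies $\ln n=o(s)$.

### 4.1 The Cost of an Attack

We assign a cost to reaching true positive rate $q$ at false positive rate $p$, for $0<p\le q<1$. Let $H_p(y)=n\,\mathrm{kl}(y\Vert\sigma(p))$ for $y>\sigma(p)$, and $H_p(y)=0$ otherwise. This function is convex and nondecreasing. On $(0,1)$,
$$H_p'(y)=n(\Lambda_p(y)-\varepsilon)_+,\qquad\Lambda_p(y)=\ln\frac{y(1-p)}{p(1-y)}.\tag{8}$$
For $y\ge\sigma(p)$, direct expansion gives
$$n\,\mathrm{kl}(y\Vert p)=H_p(y)+n\big(\varepsilon y-\ln(1-p+pe^\varepsilon)\big).\tag{9}$$

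Let $\rho=\rho(p,q)\ge0$ be the unique solution of
$$H_p(q-\rho/n)=\varepsilon\rho .$$
The ratio $\rho/n$ depends only on $p,q,\varepsilon$. If $q\le\sigma(p)$, then $\rho=0$. Otherwise $\rho>0$ and $q-\rho/n>\sigma(p)$. Define the costs
$$c_R(p,q)=\min\{t,\rho\},\qquad c_C(p,q)=n\,\mathrm{kl}(q\Vert p)-n\,\mathrm{kl}(q-c_R/n\,\Vert\,p).$$
By (9) and the definition of $\rho$,
$$c_C(p,q)=\min\big\{H_p(q),\ L+H_p(q)-H_p(q-t/n)\big\},\tag{10}$$
where the second entry is infinite if $\delta=0$. Finally, let
$$V_\Delta(r)=\sup\big\{\mathbb E[q-p]:\ \mathbb E\,c_\Delta(p,q)\le r\big\},$$
with the supremum over finitely supported random pairs $(p,q)$. In other words, $V_\Delta$ is the least concave nondecreasing function above the points $(c_\Delta(p,q),\,q-p)$.

**Lemma 4.1.** *For $\Delta\in\{R,C\}$:*

*(a) $V_\Delta(0)=\alpha$. If $1\le\lambda_n\to1$ and $0\le r_n=o(s)$, then $V_\Delta(\lambda_nr+r_n)\le V_\Delta(r)+o(1)$, uniformly in $r\ge0$.*

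*(b) If $1/\gamma\ge2$ is an integer, restricting $p,q$ to multiples of $\gamma$ lowers $V_\Delta$ by at most $2\gamma$.*

*Proof.* (a) Pairs with $q=\sigma(p)$ cost nothing, so $V_\Delta(0)\ge\alpha$.

Now let $\gamma>0$ and suppose $q-p\ge\alpha+\gamma$, so that $q\ge\sigma(p)+\gamma$. Pinsker's inequality gives $H_p(y)\ge2n(y-\sigma(p))_+^2$. Hence
$$c_C\ge\min\{2n\gamma^2,\varepsilon t\},\qquad\rho\ge n\min\{\gamma/2,\gamma^2/(2\varepsilon)\}.$$
Both costs are thus at least $\kappa s$, for some $\kappa=\kappa(\varepsilon,\gamma)>0$. Markov's inequality gives $V_\Delta(r)\le\alpha+\gamma+r/(\kappa s)$. So $V_\Delta(0)=\alpha$ and $V_\Delta(r_n)\to\alpha$. By concavity,
$$V_\Delta(\lambda_nr+r_n)\le\lambda_nV_\Delta(r)+V_\Delta(r_n)-V_\Delta(0),$$
and the claim follows because $V_\Delta\le1$.

(b) By (8) and (10), both costs are nonincreasing in $p$ and nondecreasing in $q$. Round $p$ up and $q$ down. If they cross, use the free pair $(\gamma,\gamma)$. □

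Our main result is that these curves are the worst-case advantage.

**Theorem 4.1** (Optimal Bound). *Fix $\varepsilon>0$ and let $\delta$ be negligible. For both $\Delta=R$ and $\Delta=C$,*
$$\sup_{r\ge0}\big|\mathtt{Adv}^*_\Delta(r)-V_\Delta(r)\big|\longrightarrow0\qquad(n\to\infty).$$
*The lower bound holds even for exchangeable distributions and algorithms that ignore the order of the records.*

We prove the upper bound in Sections 4.2 and 4.3, and the lower bound in Section 5. The curves take a simple form when $\delta$ is not exponentially small.

**Corollary 4.1.** *If $\ln n=o(L)$ and $L=o(n)$, then, uniformly in $r$,*
$$\mathtt{Adv}^*_R(r)=\alpha+(1-\alpha)\min\Big\{1,\frac{\varepsilon r}L\Big\}+o(1),$$
$$\mathtt{Adv}^*_C(r)=\alpha+\sup_{x>\varepsilon}\Big(\tanh\frac x4-\alpha\Big)\min\Big\{1,\frac{\varepsilon r}{xL}\Big\}+o(1).$$

*Proof.* For a fixed pair with $q>\sigma(p)$, eventually $c_R=t$ and $c_C=(1+o(1))\,t\Lambda_p(q)$. All other pairs are free. The rounding in Lemma 4.1(b) also applies to these limiting costs. Substituting them therefore changes $V_\Delta$ by $o(1)$, by Lemma 4.1(a).

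The best free pair has $q-p=\alpha$. Among the other pairs, $q-p$ has supremum $1$, which gives the first formula. Among pairs with $\Lambda_p(q)=x$, the maximum of $q-p$ is $\tanh(x/4)$. This is concave in $x$, so one value of $x>\varepsilon$ suffices. That gives the second formula. □

### 4.2 Vulnerable Training Sets Are Rare

Fix $p\in(0,1)$ and $m\in[n]$, and put $q=(m-1)/n$. For integers $j\ge0$, define
$$u_j(S)=\Pr_{a=A(S)}\big(\bar p\le p,\ N_a(S)\ge m-j\big),\qquad v_j=e^{-\varepsilon j}n^{-3}-j\delta .$$
If $d(S,S')\le1$, then DP gives $u_{j+1}(S')\ge e^{-\varepsilon}(u_j(S)-\delta)$. Hence
$$u_j(S)\ge v_j\ \Longrightarrow\ u_{j+1}(S')\ge v_{j+1}.\tag{11}$$
Let $k=\lfloor(L-\ln(3n^5))/\varepsilon\rfloor$, so that $k/t\to1$. If $\delta=0$, set $k=\infty$ and read $k/t$ as $1$.

**Lemma 4.2.** *For all large $n$ and all $p,m$:*

*(a) $\mathbb E_\Pi u_0\le ne^{-H_p(q)}+n^2\delta$.*

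*(b) $\Pi(u_0\ge n^{-3})\le3n^4\exp\big(-(k/t)\,c_C(p,q)\big)$.*

*Proof.* Both claims are trivial if $q\le\sigma(p)$. Otherwise, let $J\le n$ be the number of integers $j\ge0$ with $q-j/n>\sigma(p)$. For $j<J$, put $\lambda_j=\Lambda_p(q-j/n)>\varepsilon$. By (8) and convexity,
$$\sum_{j<l}(\lambda_j-\varepsilon)\ge H_p(q)-H_p(q-l/n)\qquad(l\le J).\tag{12}$$
For $l=J$ the right side is $H_p(q)$.

*A one-step inequality.* Let $B_0,B_1,\dots\subseteq\mathcal Z^n$ be sets such that $B_{j+1}$ contains everything within distance 1 of $B_j$. For $S\sim\Pi$ and $a=A(S)$, define
$$E_j=\{S\in B_j,\ \bar p\le p,\ N_a(S)\ge m-j\}.$$
For $j<J$, let
$$U_j=\sum_i\xi_i\big(1-\sigma_{\lambda_j}(p_i)\big),\qquad U_j'=\sum_i(1-\xi_i)\sigma_{\lambda_j}(p_i),\qquad F_j=\mathbb E[\mathbf 1_{E_j}U_j],$$
and set $F_J=n$. When $\bar p\le p$, concavity gives $\sum_i\sigma_{\lambda_j}(p_i)\le n\sigma_{\lambda_j}(p)=m-1-j$. So
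$$U_j-U_j'\ge N_a(S)-(m-1-j).$$
This has two consequences. First, $U_j\ge1$ on $E_j$, so $F_j\ge\Pr(E_j)$. Second, on $E_{j+1}$ we have $U_j'\le U_j\le U_{j+1}$ when $j+1<J$. Since also $U_j'\le n$, we get $\mathbb E[\mathbf 1_{E_{j+1}}U_j']\le F_{j+1}$ for every $j<J$.

Apply (3) to
$$f=\mathbf 1[(S,a)\in E_j]\,\frac{\xi_i(1-\xi_i')}{1-p_i+p_ie^{\lambda_j}}\le\mathbf 1[S\in B_j].$$
Whenever $f>0$, we have $(S',a)\in E_{j+1}$. Using this on the right side, and averaging out the independent entry on each side, gives
$$\mathbb E\big[\mathbf 1_{E_j}\xi_i(1-\sigma_{\lambda_j}(p_i))\big]\le e^{\varepsilon-\lambda_j}\,\mathbb E\big[\mathbf 1_{E_{j+1}}(1-\xi_i)\sigma_{\lambda_j}(p_i)\big]+\delta\,\Pi(B_j).$$
Summing over $i$,
$$F_j\le e^{-(\lambda_j-\varepsilon)}F_{j+1}+n\delta\,\Pi(B_j).\tag{13}$$

*Part (a).* Take every $B_j=\mathcal Z^n$, iterate (13), and use (12).

*Part (b).* Take $B_j=\{u_j\ge v_j\}$, which is allowed by (11). For $j<\min\{k,J\}$, we have $v_j\ge3n^2\delta-n\delta\ge2n^2\delta$. Thus
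$$F_j\ge\Pr(E_j)\ge2n^2\delta\,\Pi(B_j).$$
For these $j$, the last term of (13) is at most $F_j/(2n)$, and we move it to the left side. In total this loses a factor of at most $(1-\frac1{2n})^{-n}\le2$. For the remaining $j$, we use $\Pi(B_j)\le1$. By (12),
$$F_0\le2ne^{-H_p(q)}+\mathbf 1[k<J]\cdot2n^2\delta\,e^{-H_p(q)+H_p(q-k/n)}.$$

Now $\delta\le e^{-\varepsilon k}/(3n^5)$. The function $x\mapsto\varepsilon x+H_p(q)-H_p(q-x/n)$ is concave and vanishes at $0$, so its value at $k$ is at least $k/t$ times its value at $t$. By (10), we obtain $F_0\le3n\,e^{-(k/t)c_C(p,q)}$. Finally, $\Pi(B_0)\le n^3\Pr(E_0)\le n^3F_0$. □

### 4.3 Proof of the Upper Bound

A *cell* is a pair $(p,m)$ with $np\in[n]$, $m\in[n]$, and $p<q=(m-1)/n$. There are fewer than $n^2$ cells. Call a cell *heavy for $S$* if its function $u_0$ satisfies $u_0(S)\ge n^{-3}$. Let $K_\Delta(S)$ be the largest cost $c_\Delta(p,q)$ of a heavy cell, or $0$ if there is none.

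For $S\sim\mathcal D$ and $a=A(S)$, set $p=(\lfloor n\bar p\rfloor+1)/n$, $m=N_a(S)$, and $q=(m-1)/n$. Then $N_a(S)/n-\bar p\le q-p+2/n$. Given $S$, the probability that $(p,m)$ is a cell but is not heavy is at most $n^2\cdot n^{-3}$. In that event, and also when $p\ge q$, replace $(p,q)$ by $(\frac12,\frac12)$. The resulting random pair costs at most $K_\Delta(S)$. By (1),
$$\mathtt{Adv}\le V_\Delta(\mathbb E_{\mathcal D}K_\Delta)+3/n.\tag{14}$$

**Total correlation.** Lemma 4.2(b) gives $\mathbb E_\Pi e^{(k/t)K_C}\le1+3n^6$. By (4),
$$\mathbb E_{\mathcal D}K_C\le(t/k)\big(C+O(\ln n)\big).$$

**Replacement distance.** Let $g=\ln(4n^9)/\varepsilon$. Consider a cell and an integer $0\le j\le c_R(p,q)-g$. Then
$$H_p(q-j/n)\ge\varepsilon\rho\ge\varepsilon(j+g),\qquad\delta\le e^{-\varepsilon(j+g)},\qquad v_j\ge e^{-\varepsilon j}/(2n^3).$$
Lemma 4.2(a), with $m-j$ in place of $m$, and Markov's inequality give
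$$\Pi(u_j\ge v_j)\le2n^3(n+n^2)e^{-\varepsilon g}\le n^{-4}.$$
There are fewer than $n^3$ choices of the cell and $j$. So, with probability at least $1-1/n$, a sample $S'\sim\Pi$ avoids all these events.

Couple $S'$ with $S\sim\mathcal D$. If a cell is heavy for $S$ and $j=d(S,S')$, then (11) gives $u_j(S')\ge v_j$. Hence $K_R(S)\le d(S,S')+g$ with probability at least $1-1/n$. Since $K_R\le n$ always,
$$\mathbb E_{\mathcal D}K_R\le R+g+1=R+O(\ln n).$$

In both cases, (14) and Lemma 4.1(a) give $\mathtt{Adv}^*_\Delta(r)\le V_\Delta(r)+o(1)$, uniformly in $r$. □

## 5 Synthetic Distributions That Attain the Bound

We first realize a single pair $(p,q)$ at its cost, and then mix pairs. The model is a set $T$ of records, and the attack declares $z$ a member exactly when $z\in T$.

Let $\mathcal Z=[n^3]$, and let $\mathcal U$ be uniform on $\mathcal Z^n$. Put $\eta=\sqrt{(\ln n)/s}$, so that $\eta\to0$ and $\eta\sqrt n\to\infty$.

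**Lemma 5.1.** *Fix $0<p\le q<1$. For large $n$, there are an exchangeable distribution $\mathcal D$ on $\mathcal Z^n$ and an order-invariant $(\varepsilon-\eta,\delta)$-DP algorithm such that:*

*(a) each marginal gives every point probability $(1+O(1/n))/|\mathcal Z|$;*

*(b) $\mathrm{KL}(\mathcal D\Vert\mathcal U)\le c_C(p,q)+o(s)$, and $\mathcal D$ can be coupled with $\mathcal U$ at expected distance at most $c_R(p,q)+o(s)$;*

*(c) the expected fraction of members in $T$ is at least $q-o(1)$, and $\mathbb E|T|/|\mathcal Z|\le p+o(1)$.*

If $q\le\sigma(p)$, take $\mathcal D=\mathcal U$ and use unary encoding [17]. Include each $z$ in $T$ independently, with probability $p'=\sigma_{\varepsilon-\eta}(p)$ if $z$ occurs in $S$ and with probability $p$ otherwise. Replacing a record changes any output probability by a factor of at most $\frac{p'(1-p)}{p(1-p')}=e^{\varepsilon-\eta}$. All three claims follow.

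Sections 5.1 and 5.2 prove the lemma for $q>\sigma(p)$. Implicit constants may depend on $p,q,\varepsilon$.

### 5.1 The Population Distribution

Draw $M$ independent uniformly random subsets $T_1,\dots,T_M\subseteq\mathcal Z$ of size $K=\lfloor pn^3\rfloor$. We choose $M$ below. Let $\tilde N_a(S)$ count the *distinct* entries of $S$ in $T_a$. Replacing a record changes this count by at most 1.

For a fixed $S$ with distinct entries, the counts $\tilde N_a(S)$ are independent and have a common hypergeometric law $\pi$. For any other $S$, they are independent and stochastically dominated by $\pi$. Since $|\mathcal Z|=n^3$, the law $\pi$ agrees with $\mathrm{Bin}(n,p)$ pointwise up to a factor $1+O(1/n)$. In particular,
$$\ln\pi(j)=-n\,\mathrm{kl}(j/n\,\Vert\,p)+O(\ln n).\tag{15}$$

To sample from $\mathcal D_j$, choose $a^*\in[M]$ uniformly. Then choose $S$ uniformly among tuples of distinct records with exactly $j$ entries in $T_{a^*}$. We take $\mathcal D=\mathcal D_m$ with $m=\lfloor qn\rfloor$. If $\mathcal U^\circ$ is uniform on tuples of distinct records, then
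$$\frac{d\mathcal D_j}{d\mathcal U^\circ}(S)=\frac{\#\{a:\tilde N_a(S)=j\}}{M\pi(j)}.\tag{16}$$

**Parameters.** Put $\beta=\varepsilon-2\eta$ and $h=\lceil4(\ln n)/\eta\rceil=o(s)$. We define nondecreasing functions $w$ and $\bar w$ in two cases.

- *Case $\rho\le t$.* Here $s=\Theta(n)$. Let
$$w(j)=e^{-\beta(m-h-j)_+},\qquad\bar w(j)=e^{-\beta(m-2h-j)}.$$
- *Case $t<\rho$.* Here $s=t$. With $\ell=\lceil(L+2\ln n)/\beta\rceil=t+o(s)$, let
$$w(j)=e^{-\beta(m-h-j)_+}\,\mathbf 1[j\ge m-h-\ell],\qquad\bar w(j)=\mathbf 1[j\ge m-2h-\ell].$$

In both cases $w(j)\le w(j+h)\le\min\{1,\bar w(j)\}$. Set
$$M=\Big\lfloor\Big(n\sum_j\pi(j)\bar w(j)\Big)^{-1}\Big\rfloor .$$
We claim that
$$\ln M=n\,\mathrm{kl}(q-c_R/n\,\Vert\,p)+o(s).\tag{17}$$
In the first case, the binomial moment generating function gives $\ln M=n(\varepsilon q-\ln(1-p+pe^\varepsilon))+o(n)$. By (9) at $y=q-\rho/n$, this is (17). In the second case, sum (15) over $j\ge m-2h-\ell=qn-t+o(s)$. This threshold exceeds $pn$ by $\Omega(n)$, and (17) follows.

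Since $q-c_R/n\ge q-\rho/n>\sigma(p)$, the number $M$ is exponential in $n$. Moreover, $\mathrm{kl}(\cdot\Vert p)$ has slope at least $\varepsilon$ on $[\sigma(p),1)$. So (15) and (17) provide an integer $m'\le m$ with
$$m-m'\le c_R+o(s),\qquad M\pi(m')\ge n^4.$$

**Choosing the sets.** Each of the following properties holds with probability $1-o(1)$ over $T_1,\dots,T_M$.

1. *For every $S\in\mathcal Z^n$, $\sum_a\min\{1,\bar w(\tilde N_a(S))\}\le n^2$.* For fixed $S$, the terms are independent, lie in $[0,1]$, and have total mean at most $1/n$. The Chernoff bound gives failure probability at most $e^{e-1-n^2}$. There are $n^{3n}$ choices of $S$.

2. *Every record lies in a fraction $K/|\mathcal Z|\pm1/n$ of the sets.* This follows from Hoeffding's inequality and a union bound, since $M$ is exponential.

3. *When $(a^*,S)$ is drawn as in $\mathcal D_m$, we have $\sum_{a\ne a^*}\bar w(\tilde N_a(S))\le\eta$ with probability $1-o(1)$.* The sets other than $T_{a^*}$ are independent of $S$, so the sum has overall mean at most $1/n=o(\eta)$. Apply Markov's inequality twice.

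4. *$\mathrm{TV}(\mathcal D_{m'},\mathcal U^\circ)\le1/n$.* For each $S$, the density (16) with $j=m'$ has mean 1 and variance at most $1/(M\pi(m'))\le n^{-4}$. The expected total variation is therefore at most $n^{-2}$.

Fix sets with all four properties.

**Proof of (a).** A record that lies in a fraction $f$ of the sets has marginal probability
$$f\,\frac{m/n}{K}+(1-f)\,\frac{1-m/n}{|\mathcal Z|-K}.$$
Property 2 gives the claim.

**Proof of (b).** Under $\mathcal U$, the entries are distinct with probability $1-O(1/n)$. Since $\bar w(m)\ge1$, Property 1 bounds the numerator of (16) by $n^2$ when $j=m$. By (15) and (17),
$$\mathrm{KL}(\mathcal D\Vert\mathcal U)\le-\ln(M\pi(m))+O(\ln n)=c_C+o(s).$$

For the coupling, draw $S\sim\mathcal D_m$. Replace $m-m'$ randomly chosen entries in $T_{a^*}$ by distinct, unused, uniformly random records outside $T_{a^*}$. By symmetry, the result has law $\mathcal D_{m'}$. Property 4 lets us couple it with $\mathcal U$ at a further expected distance $O(1)$.

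### 5.2 The Training Algorithm

The algorithm should recover $a^*$. The usual analysis of the exponential mechanism [12] pays a factor of two in privacy for normalizing the weights $w$, which would change the curve. We avoid this loss by using a slowly varying scale factor.

Define
$$W(S)=\sum_aw(\tilde N_a(S)),\qquad\mathcal G=\{S:1\le W(S)\le1+\eta\},$$
$$D(S)=\min\{h,\ d(S,\mathcal Z^n\setminus\mathcal G)\},\qquad\phi(S)=(1-\sqrt\eta)\,e^{-\eta(h-D(S))}.$$

> **Algorithm 2:** $A(S)$
> 1. For each $a\in[M]$, assign probability $\phi(S)\,w(\tilde N_a(S))$ to the output $T_a$.
> 2. Assign the remaining probability to the output $\emptyset$.
> 3. Sample one output from this distribution.

Property 1 gives $W\le n^2$. So, for large $n$,
$$\phi W\le1-\sqrt\eta/2\ \text{ on }\mathcal G,\qquad\phi W\le e^\eta/n^2\ \text{ wherever }D\le1.\tag{18}$$
Since $D=0$ outside $\mathcal G$, the algorithm is well defined. It ignores the order of the records.

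**Privacy.** Let $S,S'$ be adjacent. Then $|D(S)-D(S')|\le1$, so $\phi(S)\le e^\eta\phi(S')$. The probability of index $a$ under $S$ is thus at most $e^{\beta+\eta}=e^{\varepsilon-\eta}$ times its probability under $S'$, with one exception. The exception arises in the case $t<\rho$, when $\tilde N_a(S)=m-h-\ell$. By Property 1, there are at most $n^2$ such indices. Their total probability is at most $n^2e^{-\beta\ell}\le\delta$.

Now consider the output $\emptyset$. If $S$ and $S'$ both lie in $\mathcal G$, their values of $\phi W$ differ by at most $3\eta$. By (18), the probability ratio is then at most $1+6\sqrt\eta$. Otherwise both have $D\le1$, and (18) gives a ratio of $1+O(n^{-2})$. Either ratio is below $e^{\varepsilon-\eta}$ for large $n$. Hence $A$ is $(\varepsilon-\eta,\delta)$-DP.

**Proof of (c).** Suppose the event in Property 3 holds, and let $d(S,S')\le h$. Then $\tilde N_{a^*}(S')\ge m-h$, so $a^*$ has weight 1 at $S'$. Since $w(j+h)\le\bar w(j)$, the other weights at $S'$ sum to at most $\eta$. Thus $S'\in\mathcal G$.

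It follows that $D(S)=h$, and the algorithm outputs $T_{a^*}$ with probability at least $1-\sqrt\eta$. This set contains $m$ members. Every output has size at most $p|\mathcal Z|$. This completes the proof of Lemma 5.1. □

### 5.3 Proof of the Lower Bound

Fix $\gamma$ as in Lemma 4.1(b), and list the finitely many grid pairs $(p_l,q_l)$. Given $r$, choose probabilities $\omega_l$ such that
$$\sum_l\omega_l\,c_\Delta(p_l,q_l)\le r,\qquad\sum_l\omega_l(q_l-p_l)\ge V_\Delta(r)-3\gamma .$$

Attach an independent fair bit to each record. Partition $\{0,\dots,n\}$ into intervals $I_l$, possibly empty, whose $\mathrm{Bin}(n,\frac12)$ probabilities are $\omega_l+O(n^{-1/2})$. If the sum of the bits lies in $I_l$, draw the remaining parts of the records from the distribution of Lemma 5.1 for $(p_l,q_l)$. The resulting distribution is exchangeable. Its marginals are uniform up to a factor $1+O(1/n)$.

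The training algorithm adds Laplace noise of scale $1/\eta$ to the sum of the bits, selects the nearest interval, and runs the corresponding algorithm from Lemma 5.1. The selection is $(\eta,0)$-DP, so the whole algorithm is $(\varepsilon,\delta)$-DP by basic composition [4].

Each value of the sum has probability $O(n^{-1/2})$, and $1/\eta=o(\sqrt n)$. The selection is therefore correct with probability $1-o(1)$. By Lemma 5.1(a) and (c), the attack that ignores the bit and tests membership in $T$ has advantage at least $V_\Delta(r)-3\gamma-o(1)$.

It remains to bound the dependence. Total correlation is at most the KL divergence to any product distribution. Also, $\Pi$ can be coupled with the uniform distribution at expected distance $O(1)$. Each grid cost is $O(s)$, because $c_R\le s$ and $c_C\le\Lambda_p(q)\,c_R$. Conditioning on the bits and applying Lemma 5.1(b) gives $\Delta\le r+r_n$, where $r_n=o(s)$ does not depend on $r$.

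For $r\ge r_n$, run this construction with budget $r-r_n$. By Lemma 4.1(a), this loses only $o(1)$. For $r<r_n$, use unary encoding on IID uniform data. With the best $p$, its advantage is $\alpha-o(1)\ge V_\Delta(r)-o(1)$. Since $\gamma$ can be arbitrarily small, Theorem 4.1 follows. □

## 6 Discussion

### 6.1 The Role of δ

On independent data, a negligible $\delta$ has a negligible effect on the advantage. On dependent data, it sets the amount of dependence that can be tolerated. Under pure DP, any $o(n)$ replacements leave the worst case at $\alpha+o(1)$. In the range of Corollary 4.1, $\ln(1/\delta)/\varepsilon$ replacements already permit advantage $1-o(1)$.

In the same range, once $C/L$ exceeds a constant depending on $\varepsilon$, the supremum in the corollary is attained at $x=\varepsilon C/L$. The worst case is then $\tanh(\varepsilon C/(4L))+o(1)$. Dependence acts as if it multiplied $\varepsilon$ by $C/\ln(1/\delta)$.

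### 6.2 Comparison with Earlier Bounds

Coupling the records one at a time and using convexity of total variation gives $R\le n\Gamma$. Also, $\sqrt{\varepsilon\Gamma/2}\le3\varepsilon/4+\Gamma/6$. So for $\delta=0$, Theorem 3.1(b) never exceeds $7/6$ times the bound of Theorem 2.2.

It can be far smaller. Take records uniform in a large cyclic group, conditioned on summing to zero. Then $\Gamma$ is close to 1 and Theorem 2.2 is vacuous. However, $R\le1$, so Theorem 3.1(c) gives $\alpha+o(1)$ as $n\to\infty$ and $\delta\to0$. For $\delta>0$, neither theorem dominates the other on all distributions.

None of the three coefficients in the $R$-bound of Theorem 3.1(b) can be reduced. Take $\delta=0$, $p=\frac12$, and $\rho=\kappa\varepsilon n$ for a constant $\kappa>0$. As $\varepsilon\to0$, the equation defining $\rho$ gives $q-p=(1+o(1))\,\varepsilon\,(\frac14+\kappa+\sqrt{\kappa/2})$. Theorem 4.1 attains this value as $n\to\infty$.

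### 6.3 Limitations

Theorem 4.1 is asymptotic and requires negligible $\delta$. For constant or inverse-polynomial $\delta$, Theorem 3.1 still applies, but we do not claim that it is optimal. Our extremal algorithms are artificial and inefficient, and a particular learning algorithm may be much safer. Finally, the advantage concerns a random member, as in [8]. It does not control the risk to each individual.

## 7 Related Work

### 7.1 Inference under Correlation

Ghosh and Kleinberg [6] bound inference about an individual using a matrix of conditional influences. Song et al. [15] calibrate mechanisms to a known dependence model. Wu et al. [18] optimize per-record mutual information under an entropy constraint on the prior, mainly by numerical methods. We instead ask what the DP parameters alone guarantee, given one global measure of dependence.

De [2] and Rogers et al. [13] found that pure and approximate DP behave differently on non-product inputs. The use of codes to exploit this difference comes from that line of work. Theorem 4.1 quantifies the difference for membership inference.

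### 7.2 Related Techniques

The resampling step is standard in proofs that DP implies generalization [1]. For $\delta=0$, Lemma 3.1 also follows from the usual bound on posterior odds, as in the comparison with randomized response by Steinke et al. [16]. The value $\tanh(\varepsilon/4)$ for independent data is a short consequence of that bound; our main contribution is the behavior away from independence.

Change of measure is used in a similar way by Russo and Zou [14]. Lemma 4.2 is related to packing arguments [7]. Property 4 in Section 5.1 is a soft-covering argument in the style of Wyner [19]. Algorithm 2 combines exponential weights [12] with the distance-to-instability idea of Dwork and Lei [3].

## 8 Conclusion

A DP guarantee against membership inference does not require independent data. We proved a bound for arbitrary joint distributions that improves the IID bound of Humphries et al. For fixed $\varepsilon$ and negligible $\delta$, we also found the asymptotically exact worst-case advantage at every level of replacement distance and of total correlation. Finding the exact curves for inverse-polynomial $\delta$ remains open.

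## References

[1] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman. Algorithmic stability for adaptive data analysis. In *STOC*, 2016.

[2] A. De. Lower bounds in differential privacy. In *TCC*, 2012.

[3] C. Dwork and J. Lei. Differential privacy and robust statistics. In *STOC*, 2009.

[4] C. Dwork and A. Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4), 2014.

[5] Ú. Erlingsson, I. Mironov, A. Raghunathan, and S. Song. That which we call private. arXiv:1908.03566, 2019.

[6] A. Ghosh and R. Kleinberg. Inferential privacy guarantees for differentially private mechanisms. In *ITCS*, 2017.

[7] M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

[8] T. Humphries, M. Rafuse, L. Tulloch, S. Oya, I. Goldberg, U. Hengartner, and F. Kerschbaum. Differentially private learning does not bound membership inference. arXiv:2010.12112, early version of [9].

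[9] T. Humphries, S. Oya, L. Tulloch, M. Rafuse, I. Goldberg, U. Hengartner, and F. Kerschbaum. Investigating membership inference attacks under data dependencies. In *CSF*, 2023.

[10] A. Kontorovich, M. Sadigurschi, and U. Stemmer. Adaptive data analysis with correlated observations. In *ICML*, 2022. arXiv:2201.08704.

[11] K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 32(3), 1986.

[12] F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

[13] R. Rogers, A. Roth, A. Smith, and O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. In *FOCS*, 2016.

[14] D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. In *AISTATS*, 2016.

[15] S. Song, Y. Wang, and K. Chaudhuri. Pufferfish privacy mechanisms for correlated data. In *SIGMOD*, 2017.

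[16] T. Steinke, M. Nasr, and M. Jagielski. Privacy auditing with one (1) training run. In *NeurIPS*, 2023.

[17] T. Wang, J. Blocki, N. Li, and S. Jha. Locally differentially private protocols for frequency estimation. In *USENIX Security Symposium*, 2017.

[18] G. Wu, X. Zhang, Y. Qi, H. Wang, J. Wang, and Y. He. Maximal per-record leakage and leakage-distortion tradeoffs under entropy-constrained adversaries. arXiv:2602.00689, 2026.

[19] A. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory*, 21(2), 1975.

[20] S. Yeom, I. Giacomelli, M. Fredrikson, and S. Jha. Privacy risk in machine learning: Analyzing the connection to overfitting. In *CSF*, 2018.
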